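# On Optimal Scalable Supervisory Control of Multi-Agent Discrete-Event Systems: An Inverse-Ackermann Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-event systems made of groups of identical agents without shared events, under a regular specification that does not distinguish agents of the same group. We ask when one finite supervisor is optimal, i.e. nonblocking and maximally permissive, for all large group sizes. Suppose that each agent starts in a marked state at which only controllable events are defined. We prove that such a scalable supervisor exists if and only if the smallest optimal supervisors have $O(\alpha(N))$ states once all groups are large. Here $N$ is the number of agents and $\alpha$ is the inverse Ackermann function. These smallest supervisors may be redesigned for every population and may use agent identities. The gap is sharp: $\log N$, $\log^* N$, and every later level of the inverse Ackermann hierarchy occur as growth rates. If each event labels only one template transition, the same criterion holds for local controllers. Without the assumption on initial states, the gap persists for groups growing in fixed proportion, with a periodic family of supervisors, and it can fail for groups growing independently.

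## I. INTRODUCTION

Factories and warehouses contain many copies of a few kinds of machines, and the number of copies changes over time. Supervisory control theory [2] provides an optimal supervisor for each fixed population. That supervisor generally grows with the population and must be replaced when the population changes.

Liu, Cai and Li [1] proposed to relabel the agents of each group onto a template, design a supervisor over the template events, and apply it to all agents. Under a sufficient condition they obtain a *scalable* supervisor, whose size does not depend on the number of agents. It may be more restrictive than the monolithic supervisor. They left open when a scalable supervisor can be optimal, how many agents are needed to design it, and what can be done when their condition fails.

In this paper we address these questions through the least number $\mu(n)$ of states of an optimal supervisor for the population $n$. An optimal scalable supervisor makes $\mu$ bounded. There are two obstacles to a converse. A small supervisor may treat different agents differently, so it need not come from relabeling. Also, a supervisor that is nonblocking for one population may block for both smaller and larger ones. We overcome both obstacles, and the converse holds under a hypothesis weaker than boundedness.

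We make three contributions. The first two assume that the initial state of each agent is marked and has no uncontrollable event.

First, relabeling is a complete method. Given a state budget $c$, we compute one relabeled supervisor and one threshold. Once every group reaches the threshold, this supervisor is optimal for every population that has any optimal supervisor with $c$ states (Theorem 1).

Second, scalability obeys a gap theorem. Let the templates have $d$ states in total, and let $\alpha_k$ be level $k$ of the inverse Ackermann hierarchy. Either one relabeled supervisor is optimal for all large populations, or at least $\alpha_{2d+6}(N)$ states are needed for infinitely many populations, where $N$ is the number of agents (Theorem 2). For every $d\ge6$, some system needs $\alpha_{d-4}(n_1)+O(1)$ states, where $n_1$ is the size of one group (Theorem 5). Thus the level of the gap is linear in $d$.

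Third, we determine how far the gap extends. It holds for arbitrary templates when the groups grow in fixed proportion, with finitely many supervisors used periodically (Theorem 3). It holds for local controllers when each event labels one template transition (Theorem 4). For arbitrary templates and independent group sizes, $\mu$ can be unbounded and yet grow more slowly than any prescribed computable, nondecreasing, unbounded function (Theorem 6).

Symmetry was used to reduce state spaces in [3], [4], and control protocols were synthesized from templates in [5]. For prefix-closed specifications under partial observation, [6] gives sufficient conditions for a scalable supervisor to be maximally permissive. Masopust [7] proves that checking one of those conditions on a given plant is PSPACE-complete.

Closest to our work, besides [1], is that of Jiao et al. [8]. For arrays of machines and fixed buffers, they prove that the reduced, relabeled supervisor is independent of the number of machines. Our theorems derive such invariance from a bound on supervisor size, for general regular specifications.

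The form of our result recalls gap theorems in distributed computing, where sufficiently fast algorithms can be made insensitive to the values of identifiers and then made constant-time [9], [10]. Our tools come from vector addition systems. We use Rackoff's bound [11], the approximation theorem of Guttenberg, Czerwiński and Lasota [12], and the non-reachability cores of Jančar and Leroux [13].

Section II formulates the problem, and Section III proves the completeness and gap theorems. Section IV treats arbitrary templates and partial observation. Section V treats local controllers. Section VI gives three examples that establish the limits of these results, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

A *generator* $\mathbf G$ is a deterministic finite automaton with a partial transition function. Its closed and marked behaviors are $L(\mathbf G)$ and $L_m(\mathbf G)$. We allow the empty generator, which has no states and empty behaviors. The prefix closure of $K$ is $\overline K$. For a nonnegative vector $x$, let $|x|$ be the sum of its entries.

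With superscripts denoting iteration, define
$$A_1(x)=x+2,\qquad A_{k+1}(x)=A_k^{x+2}(0),$$
$$\alpha_k(N)=\max\{m: A_k^m(0)\le N\},\qquad \alpha(N)=\min\{k:A_k(k)\ge N\}.$$
Each $A_k$ is strictly increasing, and $A_{k+1}(x)\ge A_k(x)\ge x+2$. We have $\alpha_2(N)=\log_2N+O(1)$ and $\alpha_3(N)=\log^*N+O(1)$. For every $k$, both $\alpha_{k+1}$ and $\alpha$ are $o(\alpha_k)$.

Fix $d\geq1$ and put $\kappa=2d+6$. A function is *tame* if it is bounded by a fixed iterate of $A_\kappa$. Tame bounds may be taken nondecreasing. They include the elementary functions and are closed under composition. For tame $\phi$ and all sufficiently large $c$,
$$N\le\phi(c)\ \Longrightarrow\ \alpha_\kappa(N)\le c. \tag{1}$$
Indeed, if $\phi\le A_\kappa^e$ and $c\ge2e$, then $c\le A_\kappa^{c-e}(0)$, so $\phi(c)\le A_\kappa^c(0)$.

A *counter system*, or vector addition system with states, has finitely many control states and $d$ counters. A transition $(q,u,v,q')$, with $u,v\in\{0,1\}^d$, leads from $(q,x)$ to $(q',x-u+v)$ whenever $x\ge u$. Put
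$$\rho(b,0)=b,\qquad \rho(b,j+1)=b\,\rho(b,j)^{j+1}+\rho(b,j).$$
This is an elementary function of both arguments.

**Fact 1** (Rackoff [11], in its form with control states). *Suppose that a control state is reachable from some configuration of a system with $b$ control states and $j$ counters. Then it is reachable from that configuration in at most $\rho(b,j)$ steps.*

A *linear set* $b+\mathbb N(\Pi)$ consists of a base vector $b$ plus the nonnegative integer combinations of a finite set $\Pi$ of nonnegative vectors. A *section* is a coordinate projection of
$$\{(x,y)\in L:(q,x)\to^*(q',y)\},$$
where $L$ is linear. We write $\|X\|$ for the description size of a section, or of a finite union of sections, with numbers in unary.

We use two standard closure properties. Imposing linear equations and inequalities on a section gives a finite union of sections of the same system, of elementary size. A finite union of sections is effectively a section of a system with more counters.

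**Fact 2** ([12, Definitions V.1 and V.3, Theorem VI.4, and Section VIII]).

*(a) There is a tame $\phi$ with the following property. For every section $X$ of a system with $d$ counters, one can compute linear sets $L_j=b_j+\mathbb N(\Pi_j)$ that cover $X$ and have total size at most $\phi(\|X\|)$. With $w_j$ the sum of the vectors in $\Pi_j$,*
$$x+Nw_j\in X\qquad\text{for all }x\in L_j,\ N\ge\phi(\|X\|+|x|).$$

*(b) It is decidable whether a given linear set is contained in a given section.*

The bounds in [12] belong to the class $\mathfrak F_{2d+5}$. That class is built from functions $F_j\le A_{j+1}$ with $j\le 2d+5$, which explains our choice of $\kappa$. The following consequences are proved in the Appendix.

**Lemma 1.** *There is a tame $\phi$ such that the following hold for every finite union $X$ of sections of systems with $d$ counters.*

*(i) Emptiness of $X$ is decidable. If $X\neq\emptyset$, then some $x\in X$ has $|x|\le\phi(\|X\|)$.*

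*(ii) If $X\subseteq\mathbb N$, there is $h$ with $1\le h\le\phi(\|X\|)$ such that $m\in X\Leftrightarrow m+h\in X$ for all $m\ge h$.*

*(iii) If $X\subseteq\mathbb N^d$ is upward closed, its minimal elements are computable and have entries at most $\phi(\|X\|)$.*

### B. Problem Formulation

Let $\mathbf H_1,\dots,\mathbf H_l$ be template generators with disjoint state sets $P_i$, disjoint event sets $T_i$, and initial states $\iota_i$. Put $P=\bigcup_iP_i$ and $d=|P|$. The set $T=\bigcup_iT_i$ is partitioned into controllable events $T_c$ and uncontrollable events $T_u$.

A *population* is a vector $n=(n_1,\dots,n_l)$ of positive integers, and $\underline n=\min_i n_i$. "For all large $n$" means "whenever $\underline n$ is sufficiently large". Let $\mathbf 1=(1,\dots,1)$. We always assume the following.

**(A1)** Agent $\mathbf G_{ij}$, $1\le j\le n_i$, is a copy of $\mathbf H_i$ in which each event $\tau$ is renamed $(\tau,j)$, with the same controllability status. The plant $\mathbf G_n$ is the synchronous product of all agents, with event set $\Sigma_n$. The relabeling map is $R(\tau,j)=\tau$.

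**(A2)** The specification is $E=R^{-1}(F)$ for a regular language $F\subseteq T^*$.

The next assumption is used only where stated. It expresses that an unused agent can be left idle.

**(A3)** Each $\iota_i$ is marked, and no uncontrollable event is defined at $\iota_i$.

Constants and tame bounds may depend on the templates and on $F$.

A language $C\subseteq L(\mathbf G_n)$ is *admissible* if it is controllable with respect to $L(\mathbf G_n)$ and
$$C=\overline{C\cap L_m(\mathbf G_n)\cap E}.$$
The largest admissible language is the closed behavior of the monolithic supervisor,
$$C_n=\overline{\sup\mathcal C(E\cap L_m(\mathbf G_n))}.$$
Permutations of agents within groups preserve admissibility. Hence they preserve $C_n$.

A *supervisor* for $n$ is a generator $\mathbf S$ over $\Sigma_n$. Its controlled behavior is $\mathbf S/n=L(\mathbf S)\cap L(\mathbf G_n)$. It is *valid* if $\mathbf S/n$ is admissible, and *optimal* if $\mathbf S/n=C_n$. We leave marking to the plant and the specification. A product with a recognizer of $E$ gives a marking supervisor as in [1], at the cost of a constant factor in size. Define
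$$\mu(n)=\text{the least number of states of an optimal supervisor for }n.$$
This is the quantity minimized in supervisor reduction [14].

A *relabeled supervisor* is a generator $\mathbf S$ over $T$. It acts on every population through $R^{-1}(\mathbf S)$, which has the same number of states. Thus $\mathbf S/n=R^{-1}(L(\mathbf S))\cap L(\mathbf G_n)$.

We study the Optimal Scalable Supervisory Control Problem (OSSCP):

*Find one relabeled supervisor that is optimal for all large $n$.*

## III. Optimal Scalable Supervisory Control

Let $\mathcal S_c$ be the finite set of relabeled supervisors with at most $c$ states, up to renaming of states. Write $\mathbf S\preceq\mathbf S'$ if $\mathbf S/n\subseteq\mathbf S'/n$ for every $n$. Define the elementary functions
$$D(c)=(c+1)^{c|T|},\qquad r(c)=\rho(c^2+1,\,dD(c)),\qquad g(c)=D(c)r(c).$$
The following procedure takes the templates, the specification and a budget $c$ as input.

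**(P1)** Keep those $\mathbf S\in\mathcal S_c$ that are valid for some population $n$ with $\underline n\ge g(c)$. The empty generator is always kept.

**(P2)** For each supervisor kept, find one such population. Let $k(c)\ge g(c)$ be the largest entry of these populations.

**(P3)** Choose a $\preceq$-maximal supervisor $\mathbf{RSUP}_c$ among those kept.

**(P4)** Put $\mathbf{SSUP}_c=R^{-1}(\mathbf{RSUP}_c)$.

We now state the two main results.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Procedure (P1)–(P4) is effective. If $\underline n\ge k(c)$ and $\mu(n)\le c$, then $\mathbf{SSUP}_c$ is optimal for $n$.*

**Theorem 2.** *Suppose that (A1)–(A3) hold. The following are equivalent.*

*(a) OSSCP has a solution.*

*(b) There is $c$ such that $\mu(n)\le c$ for all large $n$.*

*(c) $\mu(n)=O(\alpha(|n|))$ for all large $n$.*

*(d) $\mu(n)<\alpha_{2d+6}(|n|)$ for all large $n$.*

Conditions (b)–(d) do not mention relabeling, and they impose no relation between the supervisors of different populations.

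The proofs use two lemmas and three propositions. We repeatedly represent a supervised plant by a counter system. Its control state records the supervisor states, and its counters record how many agents occupy each template state. If a supervisor distinguishes several classes of agents, we keep separate counters for each class. Every string gives a run, and every run lifts to a string by choosing at each step an agent in the required class and state.

**Lemma 2.** *Let $\mathbf S,\mathbf S'\in\mathcal S_c$ and $\underline n\ge g(c)$. If $\mathbf S/n\subseteq\mathbf S'/n$, then $\mathbf S\preceq\mathbf S'$.*

*Proof.* The claim is clear if either generator is empty. Otherwise suppose that $\mathbf S/n'\not\subseteq\mathbf S'/n'$ for some $n'$. Run both supervisors in a counter system, and enter a goal state when $\mathbf S$ accepts an event that $\mathbf S'$ rejects. By Fact 1, some string of $(\mathbf S/n')\setminus(\mathbf S'/n')$ has length at most $\rho(c^2+1,d)\le g(c)$. It involves at most $g(c)$ agents. Renumbering them gives a string of $(\mathbf S/n)\setminus(\mathbf S'/n)$, a contradiction. $\square$

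**Lemma 3.** *Under (A3), $n\le n'$ implies $C_n\subseteq C_{n'}$.*

*Proof.* Along strings of $C_n$, the additional agents remain in marked states with no uncontrollable events. Hence $C_n$ is admissible for $n'$. $\square$

The first proposition shows that a small optimal supervisor gains nothing from agent identities.

**Proposition 1.** *If $\mu(n)\le c$ and $\underline n\ge g(c)$, then some relabeled supervisor with $\mu(n)$ states is optimal for $n$.*

*Proof.* Let $\mathbf S$ be optimal with $\mu(n)$ states and transition function $\xi$. We may assume that it is nonempty. The *role* of agent $\mathbf G_{ij}$ is the tuple of partial maps
$$\big(\xi(\cdot,(\tau,j))\big)_{\tau\in T_i}.$$
A group has at most $D(c)$ roles. In each group choose a role held by at least $r(c)$ agents. The chosen roles define a relabeled supervisor $\mathbf S^\circ$ on the states of $\mathbf S$.

Suppose that $\mathbf S^\circ/n\ne\mathbf S/n$. Run both supervisors in a counter system with one counter for each template state and role, and enter a goal state at the first disagreement. This system has at most $c^2+1$ control states and $dD(c)$ counters. By Fact 1, the supervisors disagree on some $s\in L(\mathbf G_n)$ of length at most $r(c)$.

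Choose a permutation $\pi$ within groups that sends every agent occurring in $s$ to an agent with the chosen role. Then
$$s\in\mathbf S/n\iff s\in C_n\iff\pi s\in C_n\iff\pi s\in\mathbf S/n.$$
The two supervisors have the same run on $\pi s$, and $R(\pi s)=R(s)$. The last condition is therefore equivalent to $s\in\mathbf S^\circ/n$, a contradiction. $\square$

The second proposition deals with blocking. Let $B(\mathbf S)$ be the set of populations for which a relabeled supervisor $\mathbf S$ is not valid. Blocking asks for a reachable configuration from which a target is *not* reachable. Following the core construction of [13], we turn this into a reachability question.

**Proposition 2.** *For $\mathbf S\in\mathcal S_c$, the set $B(\mathbf S)$ is effectively a finite union of sections of a system with $d$ counters. Its size is tame in $c$.*

*Proof.* The empty generator is always valid, so let $\mathbf S$ be nonempty. Form the counter system whose control states are pairs of states of $\mathbf S$ and of a complete deterministic recognizer of $F$. Add an error state with no outgoing transitions. It is entered when an agent executes an uncontrollable event that $\mathbf S$ rejects.

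Let $\mathrm{wt}(q,x)$ be the number of agents in unmarked template states, plus one unless $q$ is a pair whose second component is accepting. Then $\mathbf S$ is valid for $n$ exactly when every configuration reachable from the initial one can reach weight zero.

For each control state $q$, put
$$U_q=\{x:(q,x)\text{ can reach a configuration of strictly smaller weight}\}.$$
This is a finite union of sections, of size elementary in $c$. It is upward closed, because adding agents that do not move changes both weights equally. By Lemma 1(iii), we can compute its minimal elements, and their entries are at most some $b\ge1$ that is tame in $c$.

Call $(q,x)$ *stuck* if its weight is positive and $x\notin U_q$. A stuck configuration cannot reach weight zero. Conversely, a configuration that cannot reach weight zero reaches a stuck one, namely a reachable configuration of least weight. Thus $n\in B(\mathbf S)$ exactly when a stuck configuration is reachable.

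Whether $(q,x)$ is stuck depends only on $q$ and the entries of $x$ truncated at $b$. For each $q$, the stuck vectors therefore form a union of at most $(b+1)^d$ linear sets. The initial vectors form one linear set: they are positive at $\iota_1,\dots,\iota_l$ and zero elsewhere. Consider reachability from this set to the stuck sets, and project onto the initial values at $\iota_1,\dots,\iota_l$. This gives the required description. $\square$

Call a sequence of populations *hard* if $|n|\to\infty$ along it and, for one tame $\phi$, all its terms satisfy
$$|n|\le\phi\big(\min\{\mu(n),\underline n\}\big). \tag{2}$$
Along a hard sequence, both $\underline n$ and $\mu(n)$ tend to infinity. By (1), all but finitely many terms satisfy $\mu(n)\ge\alpha_\kappa(|n|)$.

**Proposition 3.** *Fix a population $\nu$. There is a tame function $h\ge g$ with the following property. Suppose that*
$$m,m'\ge h(c),\qquad m\equiv m'\pmod{h(c)},\qquad \mu(m\nu),\mu(m'\nu)\le c.$$
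*Then $\mu(m\nu)=\mu(m'\nu)$, and the same members of $\mathcal S_c$ are optimal for both populations.*

*Moreover, if $\mu(m\nu)$ is unbounded in $m$, the multiples of $\nu$ contain a hard sequence.*

*Proof.* For each $\mathbf S\in\mathcal S_c$, apply Proposition 2 and Lemma 1(ii) to $\{m\nu_1:m\nu\in B(\mathbf S)\}$. Let $h(c)$ be the product of $g(c)$ and all the resulting periods. Since $|\mathcal S_c|$ is elementary in $c$, the function $h$ is tame. For $m,m'$ as stated, the same members of $\mathcal S_c$ are valid for $m\nu$ and $m'\nu$.

Let $\mathbf S,\mathbf S'\in\mathcal S_c$ be optimal for $m\nu$ and $m'\nu$ respectively. They exist by Proposition 1. Since $\mathbf S$ is also valid for $m'\nu$, we have $\mathbf S/(m'\nu)\subseteq\mathbf S'/(m'\nu)$. Lemma 2 gives $\mathbf S\preceq\mathbf S'$, and symmetrically $\mathbf S'\preceq\mathbf S$. So each is optimal for both populations. Choosing them with $\mu(m\nu)$ and $\mu(m'\nu)$ states shows that these numbers are equal.

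If $\mu(m\nu)$ is unbounded, there are infinitely many $m$ at which $c=\mu(m\nu)$ exceeds all earlier values. For each of them $m<2h(c)$, since otherwise the first part applies with $m'=m-h(c)$. As $|m\nu|=m|\nu|$ and every entry of $m\nu$ is at least $m$, these populations satisfy (2). $\square$

*Proof of Theorem 1.* Step (P1) tests whether the linear set $\{n:\underline n\ge g(c)\}$ is contained in $B(\mathbf S)$. This is decidable by Proposition 2 and Fact 2(b). Step (P2) is a terminating search, since validity for one population is a finite check. The order in (P3) is decidable by Lemma 2.

Let $\underline n\ge k(c)$ and $\mu(n)\le c$. By Proposition 1, some $\mathbf S\in\mathcal S_c$ is optimal for $n$, and it is kept in (P1). Let $n'$ be the population found for $\mathbf{RSUP}_c$ in (P2). Then $n'\le n$, so Lemma 3 gives
$$\mathbf{RSUP}_c/n'\subseteq C_{n'}\subseteq C_n\cap L(\mathbf G_{n'})=\mathbf S/n'.$$
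By Lemma 2, $\mathbf{RSUP}_c\preceq\mathbf S$. Maximality gives $\mathbf S\preceq\mathbf{RSUP}_c$. Hence $\mathbf{RSUP}_c/n=C_n$. $\square$

*Proof of Theorem 2.* The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate. Suppose that (a) fails. We construct a hard sequence, which refutes (d).

If $\mu(m\mathbf1)$ is unbounded, Proposition 3 provides the sequence. Otherwise let $c$ bound it, and put $\mathbf S=\mathbf{RSUP}_c$. By Theorem 1, $\mathbf S$ is optimal for $m\mathbf 1$ whenever $m\ge k(c)$. For $\underline n\ge k(c)$, Lemma 3 gives
$$C_n\subseteq C_{|n|\mathbf1}\cap L(\mathbf G_n)=\mathbf S/n. \tag{3}$$
For these populations, $\mathbf S$ is therefore optimal whenever it is valid.

Since (a) fails, for every $k\ge k(c)$ the set $B(\mathbf S)$ contains some $n$ with $\underline n\ge k$. By Proposition 2 and Lemma 1(i), we can choose it with $|n|\le\phi(k)$, where $\phi$ is tame.

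Put $c'=\max\{c,\mu(n)\}$. We claim that $k<g(c')$. Otherwise Proposition 1 gives $\mathbf S'\in\mathcal S_{c'}$ optimal for $n$, and
$$\mathbf S/(k\mathbf1)=C_{k\mathbf1}\subseteq C_n\cap L(\mathbf G_{k\mathbf1})=\mathbf S'/(k\mathbf1).$$
Lemma 2 yields $\mathbf S/n\subseteq\mathbf S'/n=C_n$. Together with (3), this contradicts $n\in B(\mathbf S)$.

As $k\ge g(c)$, the claim forces $c'=\mu(n)$. Therefore
$$k\le\min\{g(\mu(n)),\underline n\}\le g(\min\{\mu(n),\underline n\}).$$
The chosen populations satisfy (2) with $\phi\circ g$, and they form a hard sequence as $k\to\infty$. $\square$

We also obtain a bound on the number of agents needed to design an optimal scalable supervisor.

**Corollary 1.** *Suppose that (A1)–(A3) hold, and take $h$ from Proposition 3 with $\nu=\mathbf1$. Let $k\ge h(c)$, and suppose that $\mu(n)\le c$ whenever $\underline n\ge k$. Then any $\mathbf S\in\mathcal S_c$ that is optimal for $k\mathbf1$ is optimal whenever $\underline n\ge k$, and such an $\mathbf S$ exists.*

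*Proof.* Proposition 1 provides $\mathbf S$, and also $\mathbf S'\in\mathcal S_c$ optimal for $n$. Choose $m\ge|n|$ with $m\equiv k\pmod{h(c)}$. By Proposition 3, $\mathbf S$ is optimal for $m\mathbf1$. The inclusions $C_{k\mathbf1}\subseteq C_n\subseteq C_{m\mathbf1}$ and Lemma 2 give $\mathbf S\preceq\mathbf S'\preceq\mathbf S$. $\square$

## IV. Extensions to Arbitrary Templates and Partial Observation

Assumption (A3) excludes agents that issue uncontrollable requests while idle, and agents that must complete a job. Propositions 1–3 do not use it. They give the following result for groups growing in fixed proportion.

**Theorem 3.** *Suppose that (A1) and (A2) hold, and fix a population $\nu$. Exactly one of the following holds.*

*(i) There are $h\ge1$ and relabeled supervisors $\mathbf S_0,\dots,\mathbf S_{h-1}$ such that $\mathbf S_{m\bmod h}$ is optimal for $m\nu$ for every $m\ge h$.*

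*(ii) $\mu(m\nu)\ge\alpha_{2d+6}(|m\nu|)$ for infinitely many $m$.*

*Proof.* If $\mu(m\nu)\le c$ for all $m$, put $h=h(c)$. Proposition 1 gives an optimal member of $\mathcal S_c$ for each $m\in[h,2h)$. Proposition 3 extends it to all larger $m$ in the same residue class, which proves (i). If $\mu(m\nu)$ is unbounded, the hard sequence of Proposition 3 proves (ii). The alternatives are exclusive because (i) implies boundedness. $\square$

*Remark 1.* Theorems 1–3 also hold when a subset of $T_u$ is unobservable for all agents. In that setting, require supervisors to self-loop unobservable events at every state, and require admissible languages to be normal. A largest admissible language still exists and is regular [2], and it is invariant under permutations. Controlled behaviors are automatically normal, so the validity test in Proposition 2 is unchanged. Proposition 1 preserves the self-loops. In Lemma 3, the first event of an additional agent is controllable and hence observable, so $C_n$ remains normal in the larger plant. The remaining arguments are unchanged.

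## V. Scalable Distributed Control

A family of constant-size local controllers has total memory proportional to the number of agents. One might therefore expect distribution to restore scalability when centralized control is not scalable. We show that it does not, under the following assumption.

**(A4)** Each event of $T$ labels exactly one template transition.

As in supervisor localization [15], a *local controller* for $\mathbf G_{ij}$ may observe all events but disables only controllable events of $\mathbf G_{ij}$. Formally, it is a generator $\mathbf{LOC}_{ij}$ over $\Sigma_n$ in which all other events are defined at every state. A family of local controllers is optimal if
$$L(\mathbf G_n)\cap\bigcap_{i,j}L(\mathbf{LOC}_{ij})=C_n.$$
Let $\lambda(n)$ be the least $c$ for which some optimal family has at most $c$ states in each controller.

**Theorem 4.** *Suppose that (A1), (A2) and (A4) hold. Then $\lambda(n)\le\mu(n)$. There is an elementary function $g'$ such that*
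$$\mu(n)\le\lambda(n)^d\qquad\text{whenever }\underline n\ge g'(\lambda(n)).$$
*Theorem 3 holds with $\lambda$ in place of $\mu$. If (A3) also holds, so does Theorem 2.*

Under (A4), the relabeled string determines how many agents occupy each template state. We use the following consequence, proved in the Appendix.

**Lemma 4.** *Under (A4), if $s,s'\in L(\mathbf G_n)$ and $R(s)=R(s')$, then $s\in C_n\Leftrightarrow s'\in C_n$.*

*Proof of Theorem 4.* If $C_n=\emptyset$, both sizes are zero, so assume otherwise. Give each agent a copy of an optimal supervisor, and self-loop every undefined event that this agent may not disable. This proves $\lambda(n)\le\mu(n)$.

For the converse, take an optimal family with $c=\lambda(n)$. Put
$$r'=\rho\big(c^{d+1}+1,\,d(D(c)+1)\big),\qquad g'(c)=D(c)r'+1,$$
and let $\underline n\ge g'(c)$. Write $\mathbf L_i=\mathbf{LOC}_{i1}$, with transition function $\xi_i$. If $s\in C_n$, $s\sigma\in L(\mathbf G_n)$ and $\sigma$ belongs to $\mathbf G_{i1}$, then
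$$s\sigma\in C_n\iff s\sigma\in L(\mathbf L_i). \tag{4}$$
We construct a relabeled supervisor $\mathbf S$ in two steps.

**(Q1)** For each $i$, classify the agents other than $\mathbf G_{i1}$ by their roles in $\mathbf L_i$. In every group choose a role held by at least $r'$ of these agents. The chosen roles give a total map $\theta_i(\cdot,\tau)$ for each $\tau\in T$. Let $\mathbf L_i^\circ$ be $\mathbf L_i$ with every agent other than $\mathbf G_{i1}$ assigned the chosen role of its group.

**(Q2)** A state of $\mathbf S$ is a tuple $(z_q)_{q\in P}$, where $z_q$ is a state of $\mathbf L_i$ for $q\in P_i$. Initially every component is an initial state. Let $\tau$ label $p\to p'$ in $\mathbf H_i$. It is enabled exactly when $\xi_i(z_p,(\tau,1))$ is defined, and it updates the components simultaneously by
$$z_{p'}:=\xi_i(z_p,(\tau,1)),\qquad z_q:=\theta_j(z_q,\tau)\quad(q\in P_j,\ q\ne p').$$

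Thus $\mathbf S$ has at most $c^d$ states. We prove that it is optimal in three steps.

*Step 1.* Suppose that $t\in R(L(\mathbf G_n))$ leads $\mathbf S$ to $(z_q)_{q\in P}$, and that $q\in P_j$ is occupied after $t$. We claim that some $s\in L(\mathbf G_n)$ with $R(s)=t$ leaves $\mathbf G_{j1}$ at $q$ and leads $\mathbf L_j^\circ$ to $z_q$.

This holds for the empty string. Append $\tau:p\to p'$ to $t$. For $q=p'$, extend the string for $p$ by $(\tau,1)$. Any other state $q$ occupied after $t\tau$ was already occupied after $t$. Extend its string by letting an agent other than $\mathbf G_{j1}$ execute $\tau$. Such an agent exists if $q\ne p$, because $p$ is occupied. If $q=p$, then $p$ remains occupied after an agent leaves, so it held at least two agents. This proves the claim.

*Step 2.* The languages $C_n$ and $\mathbf S/n$ agree on strings of length at most $r'$. To see this by induction, let $s$ belong to both, with $|s|<r'$. Let $s\sigma\in L(\mathbf G_n)$, where $R(\sigma)=\tau$ has source $p\in P_i$. Take the string $s'$ that Step 1 gives for $R(s)$ and $p$. By permuting agents other than $\mathbf G_{i1}$, we may assume that all those occurring in $s'$ have the roles chosen for $\mathbf L_i$. Then $s'$ also leads $\mathbf L_i$ to $z_p$. By Lemma 4 and (4),
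$$s\sigma\in C_n\iff s'(\tau,1)\in C_n\iff\xi_i(z_p,(\tau,1))\text{ is defined}\iff s\sigma\in\mathbf S/n.$$

*Step 3.* Suppose that $C_n\ne\mathbf S/n$, and take a shortest string $s\sigma$ on which they differ. Both languages are invariant under permutations, so we may assume that $\sigma$ belongs to some $\mathbf G_{i1}$. By (4), both $\mathbf S$ and $\mathbf L_i$ accept $s$, and exactly one accepts $s\sigma$.

Run $\mathbf S$ and $\mathbf L_i$ in a counter system, with $\mathbf G_{i1}$ in a class of its own and the other agents classified by role. By Fact 1, there is a disagreement of the same kind with $|s\sigma|\le r'$. For this string, Step 2 gives $s\in C_n$. Then (4) and Step 2 show that the two generators agree on $s\sigma$, a contradiction.

We have proved $\mu(n)\le c^d$. It follows that every population satisfies
$$\min\{\mu(n),\underline n\}\le\lambda(n)^d+g'(\lambda(n)).$$
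Along a hard sequence, $|n|$ is therefore tame in $\lambda(n)$. By (1), $\lambda(n)\ge\alpha_\kappa(|n|)$ for all but finitely many terms. The proofs of Theorems 2 and 3 produce hard sequences whenever (a), respectively (i), fails. Together with $\lambda\le\mu$, this proves the last assertions. $\square$

## VI. Illustrating Examples

The first example shows that the period in Theorem 3 is necessary. The second shows that the gap is sharp. The third shows that the gap can fail when neither (A3) nor proportional growth is assumed.

### A. Processing in Pairs

Let $\mathbf H_1$ have an unmarked initial state and a single controllable transition $a$ to a marked state. Let $\mathbf H_2$ have one marked state with controllable self-loops $b,b'$. Take
$$F=b(aa)^*\cup b'a^*.$$
Every agent of the first group must execute $a$ once. The optimal supervisor therefore enables $b$ initially exactly when $n_1$ is even. Two states suffice for every population, but no single relabeled supervisor is optimal for both parities.

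### B. Cascading Requests

**Theorem 5.** *For every $k\ge2$ there is a system with two groups and $d=k+4$ that satisfies (A1)–(A4) and has*
$$\mu(n)=\alpha_k(n_1)+O(1).$$

For $k=3$, optimal control needs $\log^*n_1+O(1)$ states. In general, the theorem shows that the index $2d+6$ in Theorem 2 cannot be replaced by $d-5$.

The construction adapts the weak computation of Ackermann functions by Petri nets [16]. Uncontrollable *calls* choose the computation steps, and the specification obliges the supervisor to carry them out.

Template $\mathbf H_1$ has an idle state $\iota$, working states $X_0,\dots,X_k$, and a spent state $Y$. The idle state is initial and is the only marked state. The controllable transitions are
$$a_i:\iota\to X_i,\qquad b_i:X_i\to Y,\qquad e:Y\to\iota.$$
At $X_i$ there is an uncontrollable self-loop $u_i$, the call of type $i$. Template $\mathbf H_2$ has one marked state with controllable self-loops $\mathit{go}$ and $\mathit{stop}$.

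The specification generator $\mathbf F$ has an initial state $\mathit{load}$, states $\mathit{wait}_1,\dots,\mathit{wait}_k$, and one marked state $\mathit{free}$. Its transitions are as follows, with fresh intermediate states along each path.

- At $\mathit{load}$, the event $a_k$ is a self-loop, and $\mathit{go}$ leads to $\mathit{wait}_1$.
- For $1\le i,j\le k$, the path $u_ib_ia_{i-1}a_{i-1}$ leads from $\mathit{wait}_j$ to $\mathit{wait}_i$. We call it a *split* of type $i$.
- For $j\ge2$, the path $u_0b_0a_{j-1}$ leads from $\mathit{wait}_j$ to itself. We call it a *promotion*.
- From $\mathit{load}$ and each $\mathit{wait}_j$, the event $\mathit{stop}$ leads to $\mathit{free}$, where all events are self-loops.
- Every call not yet defined at a state is a self-loop there.

Suppose for the moment that idle agents are unlimited, and consider strings beginning with $a_k^m\,\mathit{go}$. Let $M(m)$ be the supremum of the number of events $a_0,\dots,a_k$ before $\mathit{stop}$, including the first $m$. The function $M$ is nondecreasing, since an extra working agent can be ignored. The next lemma is proved in the Appendix.

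**Lemma 5.** $A_k^m(0)\le M(m)\le4A_k^m(0)$.

*Proof of Theorem 5.* Let $m^*=\max\{m:M(m)\le n_1\}$. We claim that the optimal supervisor follows $\mathbf F$, except that it disables $\mathit{go}$ at $\mathit{load}$ after more than $m^*$ events $a_k$.

This supervisor is controllable, since calls are defined everywhere. After a permitted $\mathit{go}$, enough idle agents remain to complete any split or promotion that begins. It is then possible to execute $\mathit{stop}$ and return all agents to idle. So the supervisor is valid.

Conversely, suppose that an admissible language permits this $\mathit{go}$ after $m>m^*$ events $a_k$. Follow a sequence of splits and promotions that attains $M(m)$. Controllability forces each call in the sequence to be permitted. Nonblocking forces each subsequent controllable event to be permitted for some agent, possibly after ignored calls. Calls do not change the plant state, and spent agents cannot return before $\mathit{stop}$. Since $M(m)>n_1$, some event $a_i$ is eventually required when no agent is idle. This blocks the system and proves the claim.

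Replacing $\mathit{load}$ by a counter that saturates at $m^*+1$ gives $\mu(n)\le m^*+O(1)$.

For the lower bound, note that $n_1\ge\max\{1,2m^*\}\ge m^*+1$. Consider the strings
$$s_j=(a_k,1)\cdots(a_k,j),\qquad 0\le j\le m^*.$$
For $j<j'$, the suffix $(a_k,j'+1)\cdots(a_k,m^*+1)(\mathit{go},1)$ is possible in the plant after both $s_j$ and $s_{j'}$. It is permitted only after $s_j$. Every optimal supervisor must therefore send these strings to distinct states, so $\mu(n)\ge m^*+1$.

Finally, $A_k(x)\ge2x$ for $k\ge2$. Lemma 5 thus gives $\alpha_k(n_1)-2\le m^*\le\alpha_k(n_1)$. $\square$

### C. Independent Group Sizes

**Theorem 6.** *Let $\beta:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is a system satisfying (A1) and (A2), with all template states marked, such that*
$$\mu(n)\le\beta(|n|)+O(1)\quad\text{for all }n,$$
*while $\mu$ is unbounded on $\{n:\underline n\ge k\}$ for every $k$.*

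*Proof.* Let $\Psi(y)$ be the least $N\ge y$ with $\beta(N)\ge y$. Every computably enumerable relation is Diophantine [17]. Hence there is an integer polynomial $W(y_1,\dots,y_r)$ such that, for positive $y_1,y_2$, we have $y_2=\Psi(y_1)$ exactly when $W=0$ for some integers $y_3,\dots,y_r$. Replace each auxiliary unknown by a difference of two unknowns. We may then choose all auxiliary values positive and arbitrarily large.

Choose nonzero polynomials $W_1,W_2$ with nonnegative integer coefficients such that $W_1-W_2=W^2-1$ and $W_1\ge y_1$. Then
$$W_1(y)\le y_0<W_2(y)\iff W(y)=0\text{ and }y_0=W_1(y). \tag{5}$$

We use groups $0,1,\dots,r$ and a console group. The console template has one state, an uncontrollable self-loop $\#$, and controllable self-loops $\mathit{go}_1,\mathit{go}_2$. In every other group, the state of an agent is a vector of bits, initially zero. For each bit $e$, a controllable event $a_e$ changes it from 0 to 1, and a controllable event $b_e$ changes it back. Uncontrollable self-loops $u_e^0,u_e^1$ are defined when the bit has the indicated value. All template states are marked.

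Write $W_1,W_2$ as sums of monomials with coefficient one. Each occurrence of $y_i$ receives its own bit in group $i$. Group 0 has two bits $f_1,f_2$. Group 1 has a further bit $f$, which can also be changed from 0 to 1 by a second controllable event $a_f'$.

We use the classical weak computation of polynomials [18]. For a bit $e$ of group $i$ and a block $Z$, put
$$\mathrm{loop}_e(Z)=(u_e^1b_e)^*\,\#\,(u_e^0a_eZ)^*\,\#.$$
One pass through this block executes $Z$ at most $n_i$ times, and suitable calls achieve $n_i$. For each monomial of $W_j$, nest the loops of its variable occurrences around the event $a_{f_j}$. Concatenate these blocks to form $\mathrm{Test}_j$. The greatest number of demands for $a_{f_j}$ in $\mathrm{Test}_j$ is $W_j(n):=W_j(n_1,\dots,n_r)$.

In the generator given by these expressions, each nonfinal state offers either one controllable event, or only uncontrollable events including $\#$. Self-loop all unmentioned uncontrollable events. As in the proof of Theorem 5, entering $\mathrm{Test}_j$ leads to blocking if $n_0<W_j(n)$. If $n_0\ge W_j(n)$, every run of it can be completed.

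The specification begins in a marked state, from which $\mathit{go}_1\mathrm{Test}_1$ leads to a state $w$. At $w$, the event $a_f$ is a self-loop. Both $a_f'$ and $\mathit{go}_2\mathrm{Test}_2$ lead from $w$ to a final marked state. All other states are unmarked, and unmentioned uncontrollable events are self-loops. There are three cases.

1. If $n_0<W_1(n)$, the optimal supervisor disables $\mathit{go}_1$, and $\mu(n)=O(1)$.
2. If $n_0\ge\max\{W_1(n),W_2(n)\}$, the specification generator is optimal, and $\mu(n)=O(1)$.
3. If $W_1(n)\le n_0<W_2(n)$, the optimal supervisor disables $\mathit{go}_2$. It permits at most $n_1-1$ events $a_f$, so that $a_f'$ remains possible.

In the third case, a counter gives $\mu(n)\le n_1+O(1)$. For the lower bound, fix a string reaching $w$, and let agents $1,\dots,j$ execute $a_f$. For $0\le j<j'<n_1$, further executions by agents $j'+1,\dots,n_1$ are permitted after $j$ but not after $j'$. Hence $\mu(n)\ge n_1$.

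By (5), the third case implies $n_2=\Psi(n_1)$, so $n_1\le\beta(n_2)\le\beta(|n|)$. This proves the upper bound. For every value of $n_1$, the third case occurs at a population with all entries at least $n_1$. This proves unboundedness. $\square$

## VII. CONCLUSIONS

For identical, independent agents that can be left idle, and a regular specification invariant under relabeling, we have characterized when an optimal scalable supervisor exists. It exists exactly when optimal supervisors for individual large populations grow no faster than the inverse Ackermann function. In that case relabeling suffices, and the supervisor can be obtained from one finite plant. Every level of the inverse Ackermann hierarchy from the logarithm onward occurs among the remaining systems. We have also given corresponding results for proportional growth of arbitrary templates and, under (A4), for local controllers.

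These results are structural. The thresholds are far too large for direct use, and Theorem 2 is a characterization rather than a decision procedure. It would be useful to identify templates with small thresholds, to close the interval between the levels $d-4$ and $2d+6$, and to treat agents that share events.

## VIII. Appendix

*Proof of Lemma 1.* Apply Fact 2(a) to each section in the union, and collect the linear sets $L_j$. In this proof, tame means tame in $\|X\|$.

(i) The set $X$ is nonempty exactly when the list of linear sets is nonempty. In that case $b_j+Nw_j\in X$ for a tame $N$.

(ii) If $w_j=0$, then $L_j=\{b_j\}$. If $w_j>0$, reduce the coefficients of the periods modulo $w_j$. This shows that every element of $L_j$ is congruent modulo $w_j$ to an element of $L_j$ not exceeding $b_j+w_j^2$. By Fact 2(a), $X$ contains all numbers of that residue class above a tame bound.

Above a tame bound, therefore, $X$ is exactly the union of the residue classes modulo $w_j$ met by $L_j$, over all $j$ with $w_j>0$. Take for $h$ the least multiple of the product of these $w_j$ that exceeds the bound.

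(iii) We use the argument of Valk and Jantzen [19]. Let $x$ be minimal in $X$, and suppose that its entries on a proper subset $I$ of coordinates have a tame bound. Initially $I=\emptyset$. By (i), there is $y\in X$ with tame entries that agrees with $x$ on $I$. Some entry of $x$ outside $I$ is at most the corresponding entry of $y$, since otherwise $y$ would contradict minimality. Add that coordinate to $I$. After $d$ steps, all entries have a tame bound.

To compute the minimal elements, enumerate $X$ until it has no element outside the upward closure of those found. This is an emptiness test for a finite union of sections. $\square$

*Proof of Lemma 4.* By (A4), strings $s,s'\in L(\mathbf G_n)$ with $R(s)=R(s')$ lead to plant states that differ by a permutation $\pi$ within groups. For every $v$, the string $sv$ belongs to $L(\mathbf G_n)$ exactly when $s'\pi(v)$ does. The same holds for $L_m(\mathbf G_n)\cap E$. Consequently the prefix-closed language $R^{-1}(R(C_n))\cap L(\mathbf G_n)$ inherits controllability and marked continuations from $C_n$. It is admissible and contains $C_n$, so it equals $C_n$. $\square$

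*Proof of Lemma 5.* Let $x_i$ count the agents at $X_i$, and put
$$V(x)=A_k^{x_k}\circ\cdots\circ A_1^{x_1}(x_0).$$
Then $|x|\le V(x)$. Immediately after $\mathit{go}$, the value of $V$ is $N=A_k^m(0)$.

With unlimited idle agents, every begun path can be completed. A run then divides into rounds, each consisting of one split of type $i$ and $j\ge0$ promotions. If $i=1$, then $j=0$ and $V$ is unchanged.

If $i\ge2$, the round decreases $x_i$ by one, increases $x_{i-1}$ by $j+2$, and decreases $x_0$ by $j$. Let $\psi=A_{i-1}^{x_{i-1}}\circ\cdots\circ A_1^{x_1}$. Since $\psi$ is strictly increasing,
$$\psi(x_0-j)\le\psi(x_0)-j\le A_{i-1}^{\psi(x_0)-j}(0).$$
Hence
$$A_{i-1}^{j+2}(\psi(x_0-j))\le A_{i-1}^{\psi(x_0)+2}(0)=A_i(\psi(x_0)).$$
So no round increases $V$. Equality holds if $x_1=\dots=x_{i-1}=0$ and $j=x_0$.

Each split increases $|x|$ by one, and promotions preserve it. There are therefore at most $N-m$ splits. Each promotion removes an agent from $X_0$, and a split adds at most two, so there are at most $2(N-m)$ promotions. Thus
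$$M(m)\le m+2(N-m)+2(N-m)\le4N.$$

For the lower bound, always split the least occupied type $i\ge1$, and if $i\ge2$ promote until $X_0$ is empty. This preserves $V$. The process ends with $x_1=\dots=x_k=0$ and $x_0=N$, so at least $N$ agents have been started. $\square$
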